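# Learning from the Bill: Nearly Tight Competitive Bounds for Edge Provisioning with Bounded Bills and Monotone Service Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider switches $m$ edges on and off over $T$ epochs. It commits before each epoch's prices are known, and afterwards sees one number, its bill. We determine, up to logarithmic factors, how close it can come to the offline optimum on the actual inputs. We assume that each bill is a sum of nonnegative operating costs and a nonnegative service cost that does not increase when edges are added. Activation costs are known and constant in time, no bill exceeds the smallest of them, and the inputs are fixed in advance. We give an efficient randomized controller with competitive ratio $O(m^3\log^7(mT))$, however fast prices change and however unequal the activation costs are. For $T\ge m^3$, we prove that every controller has ratio $\Omega(m^3/\log^6 m)$. With itemized bills the optimal ratio is only $\Theta(m)$. For the facility-location service costs that arise in federated learning, our bounds leave the exponent between two and three.**

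## I. Introduction

Running federated learning on a cloud-edge platform requires deciding, epoch after epoch, which edges to keep active. An active edge consumes energy and bandwidth, an inactive one cannot receive data, and every activation has a price. Jin et al. [1] formulated this problem with the realistic requirement that decisions precede the inputs. Their controller trains its own price predictor, and they compare its actual cost with the offline optimum on the actual inputs.

Their predictor's loss is weighted by the controller's own decisions, so it learns nothing about resources that are not in use. Their ratio grows with the quotient of the largest and smallest possible cost of an epoch, and their error term needs slowly varying prices. This leaves a basic question: *can a controller that learns only from what it pays be competitive without such conditions?* We study the weakest form of this feedback, in which only the total bill of each epoch is observed. There are three obstacles.

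First, a bill does not identify its cause. It may be high because a useful edge is off or because a wasteful edge is on, and there are $2^m$ configurations to choose from.

Second, two configurations can only be compared in different epochs. Prices may change by orders of magnitude in between. Testing at a fixed frequency is unaffordable, because the optimum may pay almost nothing for a long time.

Third, tests have unequal prices. An expensive edge can be tested only rarely, while the optimum may keep rearranging its cheap edges.

Existing methods do not overcome these obstacles together. Competitive provisioning algorithms [3]–[6] observe the cost functions. Bandit algorithms with switching costs [7]–[9] have additive regret that grows polynomially with $T$. Treating each configuration as a state of a task system [2] gives a ratio of order $2^m$.

In this paper, we give what is to our knowledge the first ratio polynomial in $m$ and $\log T$ for this feedback, and we show that its exponent of $m$ is optimal. Table I lists the results. All of them are for the model of Section II: monotone service costs, bounded bills, fixed activation costs, and inputs chosen in advance.

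**TABLE I: Competitive Ratios**

| Feedback and controller | Lower bound | Upper bound |
|---|---|---|
| Total bill, randomized, $T\ge m^3$ | $\Omega(m^3/\log^6m)$ | $O(m^3\log^7(mT))$ |
| The same, facility-location costs | $\Omega(m^2/\log^3m)$ | $O(m^3\log^7(mT))$ |
| Total bill, deterministic, $T\ge 2^m$ | $(2^m-1)/m$ | not studied here |
| Itemized bill, randomized, $T\ge m$ | $\Omega(m)$ | $O(m)$ |

## II. System Model and Problem Formulation

### A. System Settings and Models

**Edges:** There are $m\ge2$ edges and $T\ge2$ epochs. Activating edge $j$ costs $s_j\ge1$, and we write $s(S)=\sum_{j\in S}s_j$. The active set in epoch $t$ is $S_t$, with $S_0=\emptyset$.

**Bills:** The bill for the active set $S$ in epoch $t$ is

$$f_t(S)=\sum_{j\in S}o_{jt}+g_t(S)\in[0,1]. \tag{1}$$

Here $o_{jt}\ge0$ is an operating cost. The service cost $g_t\ge0$ is *monotone*: $g_t(S')\le g_t(S)$ whenever $S\subseteq S'$. We assume no convexity or diminishing returns, and no relation between different epochs.

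**Feedback:** The controller knows $m$, $T$ and the $s_j$. It chooses $S_t$ and then observes only $f_t(S_t)$. The functions $f_t$ do not depend on its random choices.

**Federated Learning:** The objective of [1] depends on the local accuracy $\eta$ through the factors $1/(1-\eta)$ and $\log_2(1/\eta)/(1-\eta)$. Both are at least one, and both equal two at $\eta=1/2$. Fixing $\eta=1/2$ therefore preserves the convergence guarantee used there and at most doubles the cost. The per-edge terms then form $o_{jt}$. The cost of transferring and processing device $i$'s data at edge $j$ becomes a number $a_{ijt}$.

We make three changes to that model. Activation costs are constant in time, each device has an always-active default edge $0$, and each device attaches to its cheapest permitted active edge at the actual prices. Up to a term independent of $S$, this gives the *facility-location* cost

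$$g_t(S)=\sum_i\ \min_{j\in S\cup\{0\}}a_{ijt}, \tag{2}$$

with $a_{ijt}=\infty$ for forbidden links. Some such assumption on routing is necessary. If a device had to choose blindly between two default edges priced $(0,1)$ or $(1,0)$ at random, it would pay $T/2$ in expectation while the optimum paid nothing.

### B. Problem Formulations and Challenges

**Control Problem:** We minimize

$$\mathrm{cost}=\sum_{t=1}^T\big(f_t(S_t)+s(S_t\setminus S_{t-1})\big).$$

Let $\mathrm{OPT}$ be the minimum over all schedules when all inputs are known.

**Algorithmic Goal:** A controller is $r$-competitive if $\mathbb E[\mathrm{cost}]\le r\cdot\mathrm{OPT}$ on every instance. No additive term is allowed.

**Problem Challenges:** The controller must pay for all of its exploration out of a multiple of $\mathrm{OPT}$. It must also avoid dropping the edges that the optimum uses, since the bill need not show which edge is missing.

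## III. Algorithm Design

After each epoch, the controller raises an *alarm* with probability $f_t(S_t)/2$. Every change of the active set can be traced to an alarm, so exploration slows down when bills are small. We use the parameters

$$K=\lceil\log_2T\rceil+1,\quad H=\sum_{r=1}^m\frac1r,\quad \lambda=\ln(16m^2K),\quad N=\lceil10^9m^2K^4H\lambda\rceil .$$

We have not optimized the constants.

### A. Online Control Algorithm

Algorithm 1 keeps a *base set* $B$. It drops edges only on evidence, and adds edges blindly at a low rate.

**Algorithm 1: Online Control**

1. Play $\emptyset$ until the first alarm, and set $B=\emptyset$.
2. Run one *cycle* of Algorithm 2 with base $B$, obtaining a flagged set $F\subseteq B$.
3. Select each $j\notin B$ independently with probability $1/(4mKs_j)$.
4. Remove $F$ from $B$, add the selected edges, and return to Line 2.

### B. Testing Algorithm

**Algorithm 2: One Cycle of Tests**

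1. Draw a level $\ell$ uniformly from $\{0,\dots,K-1\}$. Cut the epochs from now on into *blocks* of length $2^\ell$.
2. Draw a uniformly random permutation $r_1,\dots,r_m$ of $1,\dots,m$. Set $q_j=1/(Hr_j)$ and $\theta_j=2\sqrt{\lambda Nq_j}$.
3. Make each $j\in B$ *eligible* independently with probability $1/s_j$. Set every score $X_j$ to zero, and set $F=\emptyset$.
4. In each block:
   - Draw an edge $J$ with law $q$ and a uniform sign $\epsilon\in\{-1,+1\}$.
   - Play $B$ until the block's first alarm.
   - If $J$ is eligible and $\epsilon=+1$, then play $B\setminus\{J\}$ until the second alarm or the end of the block. Play $B$ in all other epochs.
   - If $J$ is eligible and the block had exactly one alarm, add $\epsilon$ to $X_J$. If now $X_J\ge\theta_J$, put $J$ in $F$.
5. Stop immediately at the $N$-th alarm of the cycle and return $F$.

If switching off $j$ makes a second alarm less likely, then $X_j$ drifts upward. The first three lines make this drift detectable at a low price.

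- Line 1 guesses a time scale on which many blocks have a total bill of constant size. Blocks without alarms cause no switching.
- Line 2 spreads the tests unevenly, so that it can detect either one large cause or one of many small causes.
- Line 3 gives an expensive edge a full series of tests in a rare cycle. Its evidence therefore comes from a short period, during which the optimum either stays put or pays.

## IV. Performance Analysis

Let $Z_1,\dots,Z_T$ be an optimal schedule, with $Z_0=\emptyset$. For the analysis, extend the instance beyond $T$ by $o_{jt}=0$, $g_t\equiv1$ and $Z_t=Z_T$, so that every cycle ends. Define the *charges*

$$c_t=f_t(Z_t)+s(Z_t\triangle Z_{t-1})\quad(t\le T),\qquad c_{T+1}=1,\qquad c_t=0\quad(t>T+1).$$

Write $c(I)=\sum_{t\in I}c_t$. Every deactivation follows an activation, so $\sum_tc_t\le2\,\mathrm{OPT}+1$.

Let $n$ be the number of cycles that start by epoch $T$. Conditional on the time of the first alarm, we will prove

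$$\mathbb E[\text{cost of all cycles}]\le3N\,\mathbb E[n]\le120\,mKN\,(2\,\mathrm{OPT}+1). \tag{3}$$

The lemmas concern one cycle, conditional on its first epoch $t_0$ and its base $B$. Let $C$ be its random set of epochs, and put $Z=Z_{t_0-1}$. The *window* $W$ is the shortest interval starting at $t_0$ with $\sum_{t\in W}f_t(B)\ge N/5$. It is deterministic under this conditioning.

The *setup* consists of the draws in Lines 1–3 of Algorithm 2. The *unstopped run* is Algorithm 2 without Line 5. Given the setup, the blocks of the unstopped run are independent.

**Lemma 1.** *If $|W|\le T$, then, counting all $K$ levels together, at least $N/(25K)$ blocks $I\subseteq W$ satisfy $2\le\sum_{t\in I}f_t(B)<4$.*

*Proof.* See Appendix A. □

**Lemma 2.** *The expected cost of a cycle, including the additions that follow it, is at most $3N$. Given any setup, the unstopped run has fewer than $N$ alarms in $W$ with probability at least $3/4$.*

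*Proof.* See Appendix B. □

**Lemma 3.** *If $Z\subseteq B$ and $c(W)<1$, then $\mathbb E[s(F\setminus Z)]\ge1/(2K)$.*

*Proof.* See Appendix C. □

**Lemma 4.** *In all cases, $\mathbb E[s(F\cap Z)]\le me^{-\lambda}+\mathbb E[c(C)]$.*

*Proof.* See Appendix D. □

**Theorem 1.** *In the model of Section II, Algorithm 1 has competitive ratio at most $2+360\,mKN=O(m^3\log^7(mT))$.*

*Proof.* See Appendix E. □

**Corollary 1.** *Theorem 1 extends as follows.*

*(a) If bills are bounded by $\kappa\min_js_j$ for a known $\kappa\ge1$, the ratio is $O(\kappa m^3\log^7(mT))$. Under this bound, the result covers the federated learning model of Section II-A, even against an optimum that chooses $\eta$ freely in each epoch.*

*(b) Suppose there are $d$ pools of at most $U$ identical servers, with activation costs at least one. Let the bill for the server counts $y$ be $\sum_jo_{jt}y_j+g_t(y)\in[0,1]$, with $o_{jt}\ge0$ and $g_t$ nonnegative and nonincreasing. Then the ratio is $d^3\,\mathrm{polylog}(dUT)$.*

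*Proof.* See Appendix F. □

## V. Lower Bounds and Comparisons

We evaluate the controller against the limits on all controllers. We report no experiments.

**Theorem 2.** *Let all $s_j=1$, let $m$ be sufficiently large, and let $T\ge m^3$. For every randomized controller that sees only its total bills, there are:*

*(a) an instance of (1) with $\mathrm{OPT}=O(T\log m/m^3)$ and $\mathbb E[\mathrm{cost}]=\Omega(T/\log^5m)$;*

*(b) an instance with facility-location costs (2), with $\mathrm{OPT}=O(T/m^2)$ and $\mathbb E[\mathrm{cost}]=\Omega(T/\log^3m)$.*

*Proof.* See Appendix G. □

Thus the exponent three in Theorem 1 is optimal. For fixed $m$, the lower bound persists if an additive term $o(T)$ is allowed.

In the instance of part (a), a penalty for having fewer than $m/2$ active edges is waived when a hidden group of $O(\log m)$ free edges is active. Until the whole group is found, each member changes the bill by a fraction of order $1/m$. Roughly, testing one candidate takes $m^2$ switches, and there are $m$ candidates.

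The next statement shows that randomization is essential, and that hiding the bill's components costs a factor of about $m^2$.

**Proposition 1.** *(a) With total bills and unit activation costs, every deterministic controller has ratio at least $\min\{T,2^m-1\}/m$, even for facility-location costs.*

*(b) If the controller also observes $o_{jt}$ for $j\in S_t$, then a randomized controller has ratio $6(2m+1)$. For $T\ge m$ and unit activation costs, every such controller has ratio $\Omega(m)$.*

*Proof.* See Appendix H. □

## VI. Related Work

**Online Provisioning:** Lin et al. [3] introduced competitive right-sizing of data centers. Albers and Quedenfeld [4] obtained ratio $2d+1+\varepsilon$ for $d$ server types. Buchbinder et al. [5] obtained polylogarithmic ratios for covering with service and switching costs. Zhang et al. [6] used a lazy switching rule, which Jin et al. [1] combined with prediction.

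These algorithms observe cost functions or individual prices. The traversal algorithm of Borodin et al. [2] needs only the cost of its current state, but its ratio is linear in the number of states.

**Bandits with Switching Costs:** Dekel et al. [7] established regret of order $T^{2/3}$ up to logarithms. Gan [8] determined the logarithmic factor, and Cesa-Bianchi et al. [9] treated all feedback graphs. Bhuyan et al. [10] studied continuous decisions with bandit feedback and movement costs. Coşa and Eliáš [11] studied task systems with bandit access to several heuristics.

These results bound regret, or compare with given heuristics. They do not give a ratio polynomial in $m$ against all schedules of $2^m$ configurations.

**Techniques We Borrow:** Our lower bounds use the multi-scale random walk of [7], applied to the logarithm of the bill so that the optimum pays no bills. Moving with probability inverse to cost follows Raghavan and Snir [12]. Random dyadic time scales appear in Drucker [13], and the uneven allocation of tests is a form of Levin's work investment strategy [14]. Switches triggered by observed losses appear in [15] and in the detours of [8].

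## VII. Conclusion

For bounded bills and monotone service costs, total bills suffice to compete with the offline optimum under arbitrary price sequences fixed in advance. For $T\ge m^3$, the best ratio is $m^3$ up to logarithmic factors. Our cubic lower bound uses a service cost that is not of the form (2), and we have not determined the exponent for that subclass. We also leave open the best dependence on $T$ and on $\kappa$.

## Appendix

### A. Proof of Lemma 1

Give epoch $t$ the weight $f_t(B)$ if $t\in W$, and zero otherwise. The blocks within the first $2^{K-1}\ge T$ epochs from $t_0$ form a binary tree with $K$ levels. Call a node *heavy* if its weight is at least two. The root is heavy and no leaf is.

The non-heavy children of heavy nodes partition the root, and each has weight below two. Hence there are at least $N/20$ heavy nodes. Each heavy node contains a minimal heavy node, which lies in at most $K$ nodes. So there are at least $N/(20K)$ minimal heavy nodes.

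These nodes are disjoint and have weights in $[2,4)$. At most one is not contained in $W$, since such a node contains the last epoch of $W$. Finally, $N/(20K)-1\ge N/(25K)$. □

### B. Proof of Lemma 2

The expected sum of the cycle's bills is twice its expected number of alarms, which gives $2N$.

At most $N$ blocks of the cycle contain an alarm. In each of them, $(J,\epsilon)$ is independent of everything up to and including the first alarm. Given the setup, reactivating tested edges therefore costs at most $\frac N2\sum_{j\text{ eligible}}q_js_j$ in expectation. Averaging over eligibility gives at most $N/2$. The additions cost at most $1/(4K)$ in expectation. The total is at most $3N$.

For the second claim, minimality of $W$ gives $\sum_{t\in W}f_t(B)\le N/5+1\le N/4$. So the expected number of alarms raised in $W$ while playing $B$ is at most $N/8$. Every other alarm is the second alarm of its block, whose first alarm was raised at $B$. The expected total is thus at most $N/4$, and Markov's inequality applies. □

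### C. Proof of Lemma 3

Since $c(W)<1$, we have $W\subseteq[1,T]$, $Z_t=Z$ throughout $W$, and $\sum_{t\in W}f_t(Z)<1$. Monotonicity and $Z\subseteq B$ give

$$f_t(B\setminus\{j\})\le f_t(B)-o_{jt}+f_t(Z)\qquad(j\in B\setminus Z), \tag{4}$$

$$\sum_{j\in B\setminus Z}o_{jt}\ge f_t(B)-f_t(Z). \tag{5}$$

*Drift in one block.* Fix a block $I\subseteq W$ and an eligible $j\in B\setminus Z$. All time indices in this step range over $I$. Put $\pi_t=f_t(B)/2$, $\pi'_t=f_t(B\setminus\{j\})/2$ and $e_I=\frac12\sum_tf_t(Z)$. Conditioning on the time $\tau$ of the first alarm, the expected increment of $X_j$ in the unstopped run is

$$\frac{q_j}2\sum_\tau\pi_\tau\prod_{t<\tau}(1-\pi_t)\Big[\prod_{t>\tau}(1-\pi'_t)-\prod_{t>\tau}(1-\pi_t)\Big]. \tag{6}$$

A product of numbers in $[0,1]$ is nondecreasing and 1-Lipschitz in each factor. By (4),

$$\prod_{t>\tau}(1-\pi'_t)\ge\prod_{t>\tau}(1-\pi_t+o_{jt}/2)-e_I .$$

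Expand the product on the right and discard the nonnegative terms of degree at least two in the $o_{jt}$. Then (6) is at least $\frac{q_j}2(b_j(I)-e_I)$, where

$$b_j(I)=\sum_{\tau<u}\pi_\tau\frac{o_{ju}}2\prod_{t\ne\tau,u}(1-\pi_t)\ge0 .$$

By (5),

$$\sum_{j\in B\setminus Z}b_j(I)\ge\sum_{\tau<u}\pi_\tau\pi_u\prod_{t\ne\tau,u}(1-\pi_t)-e_I. \tag{7}$$

For a block counted in Lemma 1, we have $\sum_t\pi_t\in[1,2)$ and $\pi_t\le1/2$. Hence $\prod_t(1-\pi_t)\ge4^{-\sum_t\pi_t}\ge1/16$ and $\sum_{\tau<u}\pi_\tau\pi_u\ge1/4$. The first term on the right of (7) is then at least $1/64$.

*Total drift.* Let $b_{j\ell}$ be the sum of $b_j(I)$ over the level-$\ell$ blocks inside $W$. On each level, the $e_I$ sum to at most $1/2$. Lemma 1 gives

$$\sum_{\ell}\sum_{j\in B\setminus Z}b_{j\ell}\ge\frac N{1600K}-\frac K2\ge\frac N{2000K}.$$

Put $R_{j\ell}=b_{j\ell}^2/(81\lambda HN)$. There are at most $mK$ pairs $(j,\ell)$, so Cauchy–Schwarz gives

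$$\sum_{j,\ell}R_{j\ell}\ge\frac{N}{81\cdot2000^2\,mK^3\lambda H}\ge3mK .$$

Thus $\sum_{j,\ell}\lfloor R_{j\ell}\rfloor\ge m$, and so $\sum_{j,\ell}\min\{m,\lfloor R_{j\ell}\rfloor\}\ge m$. The level and each rank are independent and uniform. Therefore

$$\sum_{j\in B\setminus Z}\Pr[r_j\le R_{j\ell}]\ge1/K. \tag{8}$$

*Detection.* Fix a setup in which $j$ is eligible and $r_j\le R_{j\ell}$. Then $b_{j\ell}\ge9\sqrt{\lambda N/q_j}$. After the blocks inside $W$, the score $X_j$ of the unstopped run has mean at least

$$\tfrac{q_j}2\big(b_{j\ell}-\tfrac12\big)\ge4\sqrt{\lambda Nq_j}=2\theta_j .$$

Its increments are independent and lie in $\{0,\pm1\}$. An increment is nonzero only if the block has an alarm and $J=j$, so the variance is at most $q_jN$. Chebyshev's inequality gives $\Pr[X_j<\theta_j]\le1/(4\lambda)\le1/4$.

By Lemma 2, the cycle scores all these blocks with probability at least $3/4$. So $j$ is flagged with probability at least $1/2$. Eligibility has probability $1/s_j$ and is independent of the level and the ranks. Hence $s_j\Pr[j\in F]\ge\frac12\Pr[r_j\le R_{j\ell}]$, and (8) completes the proof. □

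### D. Proof of Lemma 4

Fix $j\in B\cap Z$. Let $d_j$ be the first epoch $t\ge t_0$ with $j\notin Z_t$, or infinity if there is none.

Generate the alarms from independent uniform variables $V_t\in[0,1]$ as follows. If $j\in S_t$, raise an alarm when $V_t<f_t(S_t)/2$. If $S_t=B\setminus\{j\}$, raise one when

$$o_{jt}/2\le V_t<\big(o_{jt}+f_t(S_t)\big)/2 .$$

This gives the correct law. Call $t$ *special* if $V_t<o_{jt}/2$. Monotonicity gives

$$o_{jt}+f_t(B\setminus\{j\})\ge f_t(B). \tag{9}$$

So in a non-special epoch, an alarm at $B$ implies an alarm at $B\setminus\{j\}$.

Define a *modified run* in which special epochs also raise an alarm at $B\setminus\{j\}$. Let $\tau$ be the first special epoch in $[t_0,d_j)$, or infinity. If the cycle contains no special epoch, the two runs coincide. Hence $j\in F$ implies one of the following events.

*(i) $d_j\in C$.* Then $s_j$ appears in the switching part of $c(C)$.

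*(ii) $j$ is eligible and $\tau\in C$.* Fix all randomness except the eligibility of $j$. Blocks with $(J,\epsilon)\ne(j,+1)$ are played identically in both cases. In the other blocks, (9) shows that making $j$ eligible can only add alarms before $\tau$. So if the cycle reaches $\tau$ with $j$ eligible, it also does so with $j$ ineligible. It follows that

$$s_j\Pr[\text{(ii)}]=\Pr[\tau\in C\mid j\text{ eligible}]\le\Pr[\tau\in C]\le\sum_{t_0\le t<d_j}\Pr[t\in C]\,\frac{o_{jt}}2 .$$

The last step uses that the event $t\in C$ is independent of $V_t$. For $t<d_j$, the cost $o_{jt}$ is part of $c_t$.

*(iii) $j$ is eligible and is flagged in the modified run.* Fix the setup. Let $Y$ be the increment of $X_j$ in a block of the unstopped modified run. Given that the block has an alarm, (9) gives $\mathbb E[Y]\le0$, and $\mathbb E[Y^2]\le q_j$. For $\gamma=\sqrt{\lambda/(Nq_j)}\le1$, the conditional mean of $e^{\gamma Y}$ is therefore at most $1+\gamma^2q_j$.

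Let $\nu$ count the blocks with an alarm so far. Then $\exp(\gamma X_j-\gamma^2q_j\nu)$ is a nonnegative supermartingale, and $\nu\le N$ during the cycle. By the maximal inequality, $j$ is flagged with probability at most $\exp(-\gamma\theta_j+\gamma^2q_jN)=e^{-\lambda}$. Thus $s_j\Pr[\text{(iii)}]\le e^{-\lambda}$.

Sum these bounds over $j\in B\cap Z$. Cases (i) and (ii) use disjoint parts of $c(C)$, which proves the lemma. □

### E. Proof of Theorem 1

Use the potential

$$\Phi(B,Z)=s(B\setminus Z)+2m\,s(Z\setminus B).$$

Over one cycle, first update $B$ with $Z$ fixed, and then update $Z$. The additions change $\Phi$ by at most $\frac1{4K}-\frac1{2K}\mathbf 1[Z\not\subseteq B]$ in expectation. The removals change it by $2m\,s(F\cap Z)-s(F\setminus Z)$. Updating $Z$ adds at most $2m\,c(C)$.

Since $2m^2e^{-\lambda}=1/(8K)$, Lemmas 3 and 4 give

$$\mathbb E[\Delta\Phi]\le\frac3{8K}-\frac1{2K}\mathbf 1\big[Z\not\subseteq B\text{ or }c(W)<1\big]+4m\,\mathbb E[c(C)].$$

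If $c(W)\ge1$, then Lemma 2 gives $\mathbb E[c(C)]\ge3/4\ge1/(2K)$. So in all cases

$$\mathbb E[\Delta\Phi]\le-\frac1{8K}+5m\,\mathbb E[c(C)].$$

The potential is nonnegative. At the start of the first cycle, it is at most $2m$ times the earlier charges. Summing over the at most $T$ cycles gives $\mathbb E[n]\le40mK\sum_tc_t$. With Lemma 2, this proves (3).

Let $P$ be the probability that the initial wait ends by epoch $T$. Its expected cost is $2P$. If the optimum ever activates an edge, then $\mathrm{OPT}\ge1$. Otherwise $\mathrm{OPT}=\sum_{t\le T}f_t(\emptyset)\ge P$. Thus $P\le\min\{1,\mathrm{OPT}\}$, and

$$\mathbb E[\mathrm{cost}]\le2P+120\,mKN\,P\,(2\,\mathrm{OPT}+1)\le(2+360\,mKN)\,\mathrm{OPT}.\qquad\square$$

### F. Proof of Corollary 1

(a) Replace each $s_j$ by $\max\{s_j,\kappa\min_is_i\}$ and rescale. This multiplies the optimum by at most $\kappa$, and does not reduce the cost of any schedule. Fixing $\eta=1/2$ loses a further factor of at most two.

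(b) Split each pool into bundles of sizes $1,2,4,\dots$, truncating the last one. Treat the $O(d\log(2U))$ bundles as edges.

Given a schedule $y$ for one pool, turn bundle $i\ge0$ on when $y\ge2^i$, and off when $y<2^{i-1}$. The active bundles then contain between $y$ and $4y$ servers. Each activation of bundle $i$ requires a new rise of $y$ across $[2^{i-1},2^i]$, so activation costs at most double. The optimum over bundles is thus at most $4\,\mathrm{OPT}$, and Theorem 1 applies. □

### G. Proof of Theorem 2

We first construct random instances on $T_0=m^3$ epochs. By fixing the controller's random bits, we may assume that it is deterministic.

*Noise.* Put $D=\lfloor\log_2T_0\rfloor+1$. Let $\rho(t)$ be $t$ with its lowest nonzero binary digit cleared. Following [7], set $G_0=0$ and $G_t=G_{\rho(t)}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $1/(16D^2)$.

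Each $G_t$ has variance at most $1/(16D)$. So the event $\mathcal E=\{\max_t|G_t|\le1\}$ has probability at least $0.99$. For a profile $h$ of the form (1), the *real* bills are $e^{\bar G_t-1}h(S)$, where $\bar G_t$ is $G_t$ clipped to $[-1,1]$. These bills satisfy (1).

*Information.* Freeze the controller just before its number of toggles would exceed a budget $Q$. For a positive profile $h$, let $P_h$ be the law of its observations under the unclipped bills $e^{G_t-1}h(S)$. Given the past, the logarithm of the next bill is Gaussian. For $\Delta=\ln h'-\ln h$, the chain rule gives

$$\mathrm{KL}(P_h\|P_{h'})=8D^2\sum_t\mathbb E_h\big[(\Delta(S_t)-\Delta(S_{\rho(t)}))^2\big], \tag{10}$$

where the term $\Delta(S_{\rho(t)})$ is omitted when $\rho(t)=0$. Each epoch lies in at most $D$ of the dyadic intervals $(\rho(t),t]$. Hence

$$\sum_t|S_t\triangle S_{\rho(t)}|\le DQ. \tag{11}$$

*Part (a).* Let $k=D+4\le m/4$, and let $Z$ be a uniformly random set of $k$ edges. Use the profile

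$$h_Z(S)=\frac{|S\setminus Z|+\mathbf 1[Z\not\subseteq S]\,(m/2-|S|)^+}{m}.$$

Its second term is monotone and $h_Z(Z)=0$. So $\mathrm{OPT}\le k$.

Put $u(S)=\max\{|S|,m/2\}$, and define

$$h_0(S)=\frac{u(S)}m,\qquad \tilde h_Z(S)=\frac{u(S)-|S\cap Z|}m\ge\frac14 .$$

We have $h_Z(S)=\tilde h_Z(S)$ unless $Z\subseteq S$ and $|S|<m/2$. Playing such a set is a *discovery*.

Let $\Delta=\ln\tilde h_Z-\ln h_0$, so that $\Delta(S)=\ln(1-|S\cap Z|/u(S))$. For two sets with symmetric difference $E$,

$$|\Delta(S)-\Delta(S')|\le\frac{4|E\cap Z|}m+\frac{8k|E|}{m^2}.$$

Since $\mathbb E_Z|E\cap Z|^2\le k^2|E|/m$, the mean square of the left side is at most $160k^2|E|/m^3$.

Under $P_{h_0}$, the played sets are independent of $Z$. Also $\Delta(\emptyset)=0$. Take $Q=m^3/(10^5k^2D^3)$. By (10) and (11),

$$\mathbb E_Z\,\mathrm{KL}(P_{h_0}\|P_{\tilde h_Z})\le1280\,k^2D^3Q/m^3=0.0128 .$$

By Pinsker's inequality, the mean total variation distance is at most $0.08$. Under $P_{h_0}$, a discovery has probability at most $T_02^{-k}\le1/16$. Under $P_{\tilde h_Z}$, it therefore has probability below $0.15$, averaged over $Z$.

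With probability at least $0.8$, the event $\mathcal E$ holds and there is no discovery. The frozen controller then makes the same observations on the real instance. So the original controller either exceeds $Q$ toggles and pays at least $Q/2$ for activations, or pays at least $1/(4e^2)$ in every epoch. Its expected cost is at least $0.4Q=\Omega(m^3/\log^5m)$.

*Part (b).* Let $Z$ be a uniformly random subset of the edges, and use $h_Z(S)=|S\triangle Z|/m$. Each edge outside $Z$ has operating cost $1/m$. For each $j\in Z$, one device costs nothing at $j$ and $1/m$ elsewhere. This has the form (2), and $\mathrm{OPT}\le m$.

Let $a=1/100$. Define $\psi(x)=\ln x$ for $x\ge a$, and continue it along its tangent for $x<a$. Then $0<\psi'\le1/a$, and $\psi'$ is $a^{-2}$-Lipschitz. Put $\tilde h_Z=e^{\psi(h_Z)}$. A discovery now means playing a set with $h_Z(S)<a$.

Let $\Delta_j=\ln\tilde h_{Z\triangle\{j\}}-\ln\tilde h_Z$. Always $|\Delta_j|\le1/(am)$. If $S$ and $S'$ agree on $j$, then $|\Delta_j(S)-\Delta_j(S')|\le|S\triangle S'|/(am)^2$. Therefore

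$$\sum_j(\Delta_j(S)-\Delta_j(S'))^2\le\frac{2|S\triangle S'|}{a^4m^2}.$$

There are $D$ epochs with $\rho(t)=0$. By (10) and (11),

$$\sum_j\mathrm{KL}\big(P_{\tilde h_Z}\|P_{\tilde h_{Z\triangle\{j\}}}\big)\le8D^3\Big(\frac{2Q}{a^4m^2}+\frac1{a^2m}\Big).$$

This is at most $0.02m$ when $Q$ is a sufficiently small constant times $m^3/D^3$. The average total variation distance is then at most $0.1$. A test between two equally likely laws at distance $v$ errs with probability at least $(1-v)/2$. Applying this to each coordinate, as in Assouad's method, every estimator $\hat Z$ satisfies $\mathbb E|\hat Z\triangle Z|\ge0.45m$.

Take $\hat Z$ to be the played set with the smallest observed bill. If $\mathcal E$ holds and a discovery occurs, then $h_Z(\hat Z)\le e^2a<0.08$. Hence, with probability at least $0.45-0.08-0.01=0.36$, the event $\mathcal E$ holds and no discovery occurs. As in part (a), the original controller then pays at least $\min\{Q/2,\,aT_0/e^2\}=\Omega(m^3/\log^3m)$.

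*Longer horizons.* Concatenate $\lfloor T/T_0\rfloor$ independent copies, and give the remaining epochs zero bills. Starting a copy with some edges already active saves the controller at most $m$. So both lower bounds hold in each copy, conditional on the past. The optimum pays at most $k$ per copy in (a), and at most $m$ in (b). Averaging gives a fixed instance with the stated bounds. □

### H. Proof of Proposition 1

(a) Report the bill $1$ in each of the first $\min\{T,2^m-1\}$ epochs, and let all later bills be zero. Some set $Z$ is not played in those epochs. For each such epoch $t$, choose $j\in S_t\triangle Z$. Set $f_t(S)=\mathbf 1[j\in S]$ if $j\in S_t$, and $f_t(S)=\mathbf 1[j\notin S]$ otherwise. These facility-location bills agree with the reports and vanish at $Z$. So $\mathrm{OPT}\le m$.

(b) After epoch $t$, drop each active $j$ with probability $o_{jt}/s_j$. Add each inactive $j$ with probability $f_t(S_t)/(2ms_j)$. The expected change of $\Phi(S_t,Z_t)$ is at most

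$$-\sum_{j\in S_t\setminus Z_t}o_{jt}+2mf_t(Z_t)+\tfrac12f_t(S_t)-f_t(S_t)\,\mathbf 1[Z_t\not\subseteq S_t].$$

Using (5) when $Z_t\subseteq S_t$, this is at most $-\frac12f_t(S_t)+(2m+1)f_t(Z_t)$. Accounting for the moves of $Z_t$ and summing gives $\mathbb E\sum_tf_t(S_t)\le4(2m+1)\mathrm{OPT}$. The expected activation cost is at most half of the expected bills, which gives the ratio $6(2m+1)$.

For the lower bound, let $o_{jt}=0$ and $g_t(S)=\mathbf 1[j^*\notin S]$ for a uniformly random edge $j^*$. Then $\mathrm{OPT}\le1$. Until $j^*$ is activated, the feedback does not depend on $j^*$. With probability at least $1/2$, the controller therefore either activates at least $\lfloor m/2\rfloor$ edges or pays $T\ge m$. □

## References

[1] Y. Jin, L. Jiao, Z. Qian, S. Zhang, and S. Lu, "Learning for learning: Predictive online control of federated learning with edge provisioning," in *IEEE INFOCOM*, 2021.

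[2] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *Journal of the ACM*, vol. 39, no. 4, 1992.

[3] M. Lin, A. Wierman, L. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," *IEEE/ACM Transactions on Networking*, vol. 21, no. 5, 2013.

[4] S. Albers and J. Quedenfeld, "Algorithms for right-sizing heterogeneous data centers," arXiv:2107.14692, 2021.

[5] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *ACM-SIAM SODA*, 2014.

[6] L. Zhang, C. Wu, Z. Li, C. Guo, M. Chen, and F. Lau, "Moving big data to the cloud: An online cost-minimizing approach," *IEEE JSAC*, vol. 31, no. 12, 2013.

[7] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *ACM STOC*, 2014.

[8] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," arXiv:2611.29438, 2026.

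[9] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren, "The price of partial information with switching costs: A complete characterization for feedback graphs," arXiv:2606.03851, 2026.

[10] N. Bhuyan, D. Mukherjee, and A. Wierman, "SCaLE: Switching cost aware learning and exploration," arXiv:2601.09042, 2026.

[11] M. G. Coşa and M. Eliáš, "Learning-augmented algorithms for MTS with bandit access to multiple predictors," arXiv:2506.05479, 2025.

[12] P. Raghavan and M. Snir, "Memory versus randomization in on-line algorithms," *IBM Journal of Research and Development*, vol. 38, no. 6, 1994.

[13] A. Drucker, "High-confidence predictions under adversarial uncertainty," in *ITCS*, 2012.

[14] L. Levin, "One way functions and pseudorandom generators," *Combinatorica*, vol. 7, no. 4, 1987.

[15] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *COLT*, 2010.
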